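# Superfluous Explanations of Classifiers under Constraints: Characterisations and Impossibility Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features are linked by constraints, an abductive explanation may rely on features that the classifier never reads. Coverage-based explanations were introduced partly to eliminate such *superfluous* explanations. We ask when they do so, and when any explainer can. We show that coverage eliminates them for every classifier exactly when the constraints are equivalent to 0/1/all constraints (2-CNF in the Boolean case). We then classify all finite constraint languages over finite domains. A coherent explainer that always answers and is never superfluous exists exactly when the language cannot define a grouping of values, a conjunction or a sum. It can also be made irreducible exactly when the language defines no grouping and has a near-unanimity polymorphism. Finally, deciding whether a given decision has a non-superfluous explanation is $\Pi_2^P$-complete in general and polynomial on a dataset.

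## 1 Introduction

An applicant who is told that a loan was refused because of some feature will conclude that the classifier looks at this feature. With constraints, that conclusion can be wrong. A feature may guarantee the decision only because it restricts the features that the classifier does read.

Cooper and Amgoud [5] call such explanations superfluous. Their remedy is to keep only the sufficient reasons whose *coverage*, the set of feasible instances they apply to, is maximal. This works on their examples. It does not always work: Cooper and Bousdira [6] exhibit classifiers that ignore a protected feature, yet have decisions whose only coverage-based explanation mentions it.

We therefore ask: **for which constraints does coverage remove superfluous explanations, and where it fails, could another explainer do better?** We make four contributions.

The first is an exact description of the constraint sets on which coverage always succeeds. They are those closed under the dual discriminator operation (Theorem 1).

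The second concerns arbitrary explainers. We add the absence of superfluous explanations to the seven properties of [5], under the name Relevance. We determine the finite constraint languages for which Relevance is compatible with Success and Coherence (Theorem 2), and those for which it is compatible with all seven properties (Theorem 3). The two boundaries differ. They correspond to two classical conditions of universal algebra, join-semidistributivity and distributivity of congruences.

The third is a complete picture for Boolean languages, including the question whether at least one coverage-based explanation is non-superfluous (Theorem 4). On larger domains we leave this one question open.

The fourth is an algorithm that finds a non-superfluous explanation whenever one exists, together with the complexity of the problem (Theorem 5).

Section 2 fixes notation and Section 3 defines superfluous explanations. Sections 4 and 5 treat coverage and arbitrary explainers, and Section 6 treats complexity. Related work and conclusions follow. The proofs are in the appendix.

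## 2 Background

We use the framework of [5]. There is a finite set $F$ of features with finite domains. A *literal* $f{=}v$ gives a value to a feature. A *partial assignment* is a set of literals on distinct features, and an *instance* assigns every feature. We write $E|_J$ for the literals of $E$ on features in $J$, and $y_f$ for the value of $f$ in $y$.

The instances that satisfy the constraints form a non-empty set $X$, denoted $\mathbb F[\mathcal C]$ in [5]. A *classifier* is a non-constant function $\kappa$ on $X$. A *decision* is given by a classifier and an instance $x\in X$.

The *coverage* of $E$ is $\mathrm{cov}(E)=\{y\in X: E\subseteq y\}$. We say that $E'$ *subsumes* $E$ if $\mathrm{cov}(E)\subseteq\mathrm{cov}(E')$. Two partial assignments are *equivalent* if they have the same coverage.

**Definition 1 (Explanations).** A *weak AXpc* of $\kappa(x)$ is a set $E\subseteq x$ such that $\kappa$ is constant on $\mathrm{cov}(E)$. An *AXpc* is a subset-minimal weak AXpc. A *CPI-Xp* is a weak AXpc that no weak AXpc strictly subsumes.

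Subset-minimal CPI-Xp's are called mCPI-Xp's, and each of them is an AXpc. Choosing one mCPI-Xp per equivalence class gives the pCPI-Xp's. Every CPI-Xp is equivalent to a pCPI-Xp.

If $E\subseteq x\in X$, the *closure* $\mathrm{cl}(E)$ is the intersection of the instances in $\mathrm{cov}(E)$. It is equivalent to $E$, and $E'$ subsumes $E$ iff $E'\subseteq\mathrm{cl}(E)$. We call $E$ *closed* if $E=\mathrm{cl}(E)$. Every intersection of feasible instances is closed.

An *explainer* for $\kappa$ maps each $x\in X$ to a set $\mathbf L(x)$ of subsets of $x$. The seven properties of [5] are as follows.

- *Success*: $\mathbf L(x)$ is non-empty.
- *Non-Triviality*: its members are non-empty.
- *Irreducibility*: after any literal is deleted from a member, it covers an instance of another class.
- *Coherence*: explanations of instances of different classes have disjoint coverages.
- *Consistency*: explanations violate no constraint. This is automatic for subsets of $x$.
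- *Independence*: no member of $\mathbf L(x)$ strictly subsumes another.
- *Non-Equivalence*: no two members of $\mathbf L(x)$ are equivalent.

## 3 Limits

Superfluous explanations are described in [5] through examples. We need a definition.

**Definition 2 (Support).** A set $J\subseteq F$ is a *support* of $\kappa$ if $y|_J=z|_J$ implies $\kappa(y)=\kappa(z)$ for all $y,z\in X$.

Equivalently, $\kappa$ has an implementation that reads only the features in $J$ (compare [6]).

**Definition 3 (Genuine, superfluous).** A set $E\subseteq x$ is *expressible in $J$* if it is equivalent to a subset of $x|_J$. It is *genuine* if it is expressible in every support of $\kappa$, and *superfluous* otherwise.

Note that $E$ is expressible in $J$ iff it is equivalent to $\mathrm{cl}(E)|_J$. Working up to equivalence means that a mere copy of a feature is never penalised. We quantify over all supports because all the explanations above depend only on the values of $\kappa$ on $X$. An explainer with this information cannot tell which implementation it is explaining.

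**Example 1** (from [5]). Take Boolean features with the constraint $f_1\to f_2$, the classifier $\kappa=\neg f_1$, and $x=(0,0)$. The AXpc $\{f_2{=}0\}$ is superfluous. It is strictly subsumed by $\{f_1{=}0\}$, so coverage discards it.

There are three increasingly serious ways in which this can go wrong.

**A superfluous explanation survives.**

**Example 2.** Take the constraint $f_3\to(f_1\vee f_2)$, the classifier $\kappa=f_1\vee f_2$, and $x=(1,1,1)$. Then $\{f_3{=}1\}$ is a CPI-Xp that is not expressible in the support $\{f_1,f_2\}$.

**Only superfluous explanations survive.**

**Example 3.** Let $f_1\in\{0,1,2\}$ be an age group and let $f_2$ indicate retirement. The young are not retired and the old are, so
$$X=\{(0,0),(1,0),(1,1),(2,1)\}.$$
The classifier accepts iff $f_1\ne2$. For $x=(0,0)$, the AXpc $\{f_1{=}0\}$ is genuine. It is strictly subsumed by $\{f_2{=}0\}$, which is superfluous and is the only CPI-Xp. Here coverage discards the wrong explanation.

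**Every explanation is superfluous.**

**Example 4.** The features are a town and its region. One region has two towns and the other has one. The class is the region, so each feature alone is a support. Let $x$ be a town of the first region. A weak AXpc covers either this town or this region. In the first case it is not expressible by the region feature, and in the second it is not expressible by the town feature.

## 4 Superfluous explanations and coverage

The *dual discriminator* is the operation
$$d(a,b,c)=\begin{cases}b&\text{if } b=c,\\ a&\text{otherwise,}\end{cases}$$
applied to instances feature by feature. The sets closed under $d$ are those definable by *0/1/all constraints* [7, 12]. These are unary constraints, bijections between values of two features, and disjunctions $f{=}a\vee g{=}b$. On Boolean features they amount to 2-CNF.

**Theorem 1.** *For any set $X$ of feasible instances, the following are equivalent.*

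- *(a) Every CPI-Xp of every decision is genuine.*
- *(b) $X$ is closed under $d$.*

The same holds for mCPI-Xp's and pCPI-Xp's, since being genuine depends only on coverage. Taking $X$ to be a dataset gives the result for sample-based explanations of its instances. The failure in Theorem 1 needs only two classes and a single support, so it also affects white-box classifiers.

**To sum up,** coverage succeeds in Example 1 because its constraint is a binary clause. One irreducible ternary clause is enough for it to fail.

## 5 Properties of explanation functions

We now allow any explainer and add an eighth property.

- *Relevance*: every member of $\mathbf L(x)$ is genuine.

**Proposition 1.** *A classifier has an explainer satisfying Success, Coherence and Relevance iff each of its decisions has a genuine weak AXpc. It has an explainer satisfying all eight properties iff each of its decisions has a genuine AXpc.*

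### 5.1 Constraint languages

A *language* $\Gamma$ is a finite set of relations on a finite set $D$. In a *$\Gamma$-theory*, all features have domain $D$ and each constraint applies a relation of $\Gamma$ to a tuple of features. Smaller domains can be imposed by unary relations.

A relation is *definable* if it equals
$$\{(y_{g_1},\dots,y_{g_r}):y\in\mathrm{cov}(P)\}$$
for some $\Gamma$-theory, partial assignment $P$ and features $g_1,\dots,g_r$. This is primitive positive definability with constants.

A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves each of its relations. Let $\mathbf A$ be the algebra on $D$ whose operations are the *idempotent* polymorphisms, those with $p(a,\dots,a)=a$. An operation of arity at least three is a *near-unanimity* operation if it returns $a$ whenever at most one argument differs from $a$. We use two conditions on $\mathbf A$.

- **(S)** Every subalgebra of $\mathbf A$ is simple: its only congruences are equality and the total relation.
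- **(SD)** The congruences of every subalgebra of a finite power of $\mathbf A$ are join-semidistributive: $\alpha\vee\beta=\alpha\vee\gamma$ implies $\alpha\vee\beta=\alpha\vee(\beta\wedge\gamma)$.

**Definition 4 (Obstructions).** Below, $0$ and $1$ are names for distinct elements of $D$.

- A *grouping* is an equivalence relation on a subset of $D$ that is neither equality nor total.
- A *conjunction* is a relation $\{(a,b,a\wedge b):a,b\in\{0,1\}\}$.
- A *sum* is a relation $\{(a,b,a+b):a,b\in B\}$, where $(B,+)$ is a non-trivial abelian group and $B\subseteq D$.
- A *guarded equality* is a ternary relation $T$ with a value $c$ such that:
  - (i) $(c,a,b)\in T$ implies $a=b$;
  - (ii) $(c,0,0)$ and $(c,1,1)$ belong to $T$;
  - (iii) $(c',0,b)\in T$ for some $c'$ and some $b\neq0$.

### 5.2 Compatibility results

**Theorem 2.** *For any language $\Gamma$, the following are equivalent.*

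- *(a) In every $\Gamma$-theory, every decision has a genuine weak AXpc.*
- *(b) No grouping, conjunction or sum is definable.*
- *(c) $\mathbf A$ satisfies (S) and (SD).*

Outside this class, Success, Coherence and Relevance are incompatible, whatever the computational resources. This includes every language that can express a town–region hierarchy, a feature that is the conjunction of two others, or a parity constraint on three features.

**Theorem 3.** *For any language $\Gamma$, the following are equivalent.*

- *(a) In every $\Gamma$-theory, every decision has a genuine AXpc.*
- *(b) No grouping or guarded equality is definable.*
- *(c) $\mathbf A$ satisfies (S), and $\Gamma$ has a near-unanimity polymorphism.*

*When these hold, every subset of $x|_J$ is genuine, for any subset-minimal support $J$.*

The last statement shows how to repair coverage. First delete features until a minimal support remains, and then compute pCPI-Xp's on the projection of $X$. The results are genuine AXpc's.

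For Boolean languages the two theorems describe the same class, and coverage need not be given up.

**Theorem 4.** *If $D=\{0,1\}$, the following are equivalent.*

- *(a) In every $\Gamma$-theory, every decision has a genuine weak AXpc.*
- *(b) In every $\Gamma$-theory, every decision has a genuine CPI-Xp.*
- *(c) $\Gamma$ is preserved by majority, by $a\vee(b\wedge c)$, or by $a\wedge(b\vee c)$.*

The last two cases of (c) are the IHS-B languages. Their relations are defined by implications, unit clauses, and longer clauses that are all positive, or all negative.

In the terminology of [6], a classifier satisfies *constrained fairness through unawareness* if the unprotected features form a support. It is *existentially fair* if every decision has an mCPI-Xp on unprotected features.

**Corollary 1.** *For a Boolean language $\Gamma$, the first notion implies the second in all $\Gamma$-theories, for all choices of protected features, iff condition (c) of Theorem 4 holds.*

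Table 1 collects the results.

| Guarantee for every decision | Any finite domain | Boolean domain |
|---|---|---|
| Every CPI-Xp is genuine | dual discriminator | 2-CNF |
| Some CPI-Xp is genuine | open | 2-CNF or IHS-B |
| Some AXpc is genuine | (S) and near-unanimity | 2-CNF or IHS-B |
| Some weak AXpc is genuine | (S) and (SD) | 2-CNF or IHS-B |

*Table 1. The languages that provide each guarantee.*

**Proposition 2.** *Over finite domains, each row of Table 1 is strictly stronger than the next.*

**To sum up,** the seven properties of [5] can be satisfied together under any constraints, but adding Relevance makes compatibility depend on the language. For some languages, Relevance can be obtained only by giving up Irreducibility.

## 6 Complexity and sample-based explanations

Even for a bad language, a particular decision may have a genuine explanation. Call a set $S$ of features *dispensable* if $F\setminus S$ is a support. Let $S(A,y)$ be the set of features of the literals in $A\setminus y$. Consider the following algorithm.

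1. Set $A:=x$.
2. While some $y\in X\setminus\mathrm{cov}(A)$ has $S(A,y)$ dispensable, set $A:=A\cap y$.
3. Return $A$ if it is a weak AXpc, and "none" otherwise.

**Theorem 5.** *Let $n=|F|$.*

- *(a) The algorithm makes at most $n$ updates. It returns a genuine weak AXpc whenever one exists, and "none" otherwise.*
- *(b) If $X$ is a labelled dataset of $m$ instances, it runs in $O(m^2n^2)$ time.*
- *(c) If the constraints and the classifier are Boolean circuits, deciding whether a decision has a genuine weak AXpc is $\Pi_2^P$-complete.*

The bound in (b) equals the bound given in [5] for finding a sample-based CPI-Xp.

## 7 Related work

Sufficient reasons under constraints are studied in [10], and their complexity for decision trees with a domain theory in [3]. Coverage-based explanations and the seven properties come from [5]. Their enumeration for tree ensembles is treated in [1]. Amgoud, Cooper and Debbaoui [2] prove incompatibilities between axioms for sample-based explainers. Those axioms do not refer to supports.

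The closest work is that of Cooper and Bousdira [6]. They fix a set of protected features, compare notions of fairness, and show by examples, one of them a parity constraint, that unawareness does not imply existential fairness. The observation that coverage can fail is thus theirs. Theorem 1 and Corollary 1 locate the boundary of this failure. Theorems 2 and 3 concern all explainers and, to our knowledge, have no earlier counterpart.

Supports are classical for partially defined Boolean functions [8], and minimal ones are the reducts of rough set theory [16]. Closures are already used in the proofs of [5]. Our algebraic tools are stated in the appendix. The use of forbidden sets, semilattices and modules to classify constraint languages follows [14]. That congruences of subdirect products of simple algebras are projection kernels in the distributive case is standard.

## 8 Conclusion

Coverage removes superfluous explanations exactly under 0/1/all constraints. Other explainers can do so on two larger classes of languages, depending on whether explanations must be irreducible. Beyond these classes, no explainer that is coherent and always answers can do so.

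The impossibility concerns explainers that see only the behaviour of the classifier on feasible instances. Avoiding it requires further information, such as the features that a given implementation reads.

We have not determined which non-Boolean languages guarantee a genuine CPI-Xp. By Proposition 2, they lie strictly between the classes of Theorems 1 and 3.

## Appendix: Proofs

### A.1 Proof of Theorem 1

**(b) ⇒ (a).** Let $E$ be a CPI-Xp of $\kappa(x)$, which we may assume closed, and let $J$ be a support. We claim that every $z\in\mathrm{cov}(E|_J)$ agrees on $J$ with a member of $\mathrm{cov}(E)$.

Choose $w\in\mathrm{cov}(E)$ agreeing with $z$ on as many features of $J$ as possible. Suppose that $w_j\ne z_j$ for some $j\in J$. Then $E$ does not assign $j$. As $E$ is closed, some $u\in\mathrm{cov}(E)$ has $u_j\ne w_j$. The instance $d(z,w,u)$ is feasible and contains $E$. It agrees with $z$ wherever $w$ does, and also at $j$. This contradicts the choice of $w$ and proves the claim.

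Since $J$ is a support, $E|_J$ is therefore a weak AXpc. It subsumes the CPI-Xp $E$, so the two are equivalent.

**(a) ⇒ (b).** Suppose that $z,w,u\in X$ and $d(z,w,u)\notin X$. Put $E=w\cap u$ and $J=\{f:w_f\ne u_f\}$. Let $\kappa(y)=1$ if $y$ agrees on $J$ with a member of $\mathrm{cov}(E)$, and $\kappa(y)=0$ otherwise. Then $J$ is a support and $\kappa(w)=1$. Also $\kappa(z)=0$, since the only instance that contains $E$ and agrees with $z$ on $J$ is $d(z,w,u)$.

The set $E$ is a weak AXpc of $\kappa(w)$, so some CPI-Xp $E'$ subsumes it. Suppose that $E'$ is equivalent to some $E''\subseteq w|_J$. Then $E''$ covers $w$ and $u$, which differ on every feature of $J$, so $E''=\emptyset$. This is impossible because $\kappa$ is not constant. Hence $E'$ is superfluous. ∎

### A.2 Proof of Proposition 1

Assume Success and Coherence, and let $E\in\mathbf L(x)$. If $E$ covered an instance $y$ of another class, then $E$ and any member of $\mathbf L(y)$ would both cover $y$. So $E$ is a weak AXpc, as noted in [2]. Irreducibility then says that $E$ is an AXpc. This proves both "only if" statements.

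Conversely, return one genuine weak AXpc for each decision. Success, Coherence, Consistency and Relevance are immediate. Non-Triviality holds because $\kappa$ is not constant. Independence and Non-Equivalence are vacuous. Irreducibility holds if AXpc's are chosen. ∎

### A.3 Algebraic tools

We use four published results.

**Fact 1** [9]. A non-empty relation is definable iff it is a subalgebra of a power of $\mathbf A$.

**Fact 2** ([11, Theorem 9.11] with [19, Proposition 3.1] and [18]). Let $\mathbf A$ be a finite idempotent algebra. Suppose that the congruence lattice of some finite algebra in its variety is not join-semidistributive. Then some non-trivial quotient of a subalgebra of $\mathbf A$ is term-equivalent to a two-element set, a two-element semilattice, or the idempotent reduct of a module.

**Fact 3.** If $\mathbf A$ has a near-unanimity operation, all algebras in its variety have distributive congruence lattices [15]. Conversely, if the free algebra on three generators has a distributive congruence lattice, then so do all algebras in the variety [13]. In that case $\mathbf A$, being the polymorphism algebra of finitely many relations, has a near-unanimity operation [4].

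**Fact 4** [17]. A clone of idempotent Boolean operations that contains none of majority, $a\vee(b\wedge c)$ and $a\wedge(b\vee c)$ consists only of conjunctions, only of disjunctions, or only of affine operations.

In a $\Gamma$-theory, $X$ is a subalgebra of $\mathbf A^F$. By idempotence, so are all non-empty coverages and all congruence classes. For a subalgebra $Y$ of $\mathbf A^F$, let $\eta_J$ be the congruence "agree on $J$", and write $\eta_f$ for $\eta_{\{f\}}$. The total congruence is denoted by $\mathbf 1$. Under (S), each $\eta_f$ is maximal or equal to $\mathbf 1$, because $Y/\eta_f$ is isomorphic to a subalgebra of $\mathbf A$.

**Lemma 1.** *Assume (S) and (SD). Let $Y$ be a subalgebra of $\mathbf A^F$ with a congruence $\theta\ne\mathbf 1$. Then there is a maximal congruence $\mu\ge\theta$, and every $J$ with $\eta_J\le\theta$ contains a feature $g$ with $\eta_g=\mu$. In particular, $g$ is non-constant on $Y$ and constant on each $\theta$-class. The choice $J=F$ is always allowed.*

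*Proof.* Take any maximal $\mu\ge\theta$, and let $\eta_J\le\theta$. If $\eta_g\ne\mu$ for all $g\in J$, then $\mu\vee\eta_g=\mathbf 1$ for all $g\in J$. Repeated use of (SD) gives $\mu\vee\eta_J=\mathbf 1$. This contradicts $\eta_J\le\mu$. ∎

### A.4 Proof of Theorem 2

**(a) ⇒ (b).** Let $R$ be defined by $P$ and $g_1,\dots,g_r$. Put $Y=\mathrm{cov}(P)$, and let $K$ be the set of features of $P$. Suppose that $t\in R'\subsetneq R$, and that $I_1,I_2$ are sets of coordinates, each of which determines whether a tuple of $R$ lies in $R'$.

Let $\kappa(y)=1$ iff $y\in Y$ and $(y_{g_1},\dots,y_{g_r})\in R'$. Both sets $K\cup\{g_i:i\in I_1\}$ and $K\cup\{g_i:i\in I_2\}$ are supports. Choose $x\in Y$ projecting to $t$. For a set $I$ of coordinates, let $R_I$ be the set of tuples of $R$ that agree with $t$ on $I$.

Suppose that $\kappa(x)$ has a genuine weak AXpc. Express it in each of the two supports, intersect its coverage with $Y$, and project. This gives $I_1'\subseteq I_1$ and $I_2'\subseteq I_2$ with
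$$R_{I_1'}=R_{I_2'}\subseteq R'.\tag{1}$$
Neither set is empty, since $R'\ne R$. We refute (1) for each obstruction.

*Grouping.* Let $B$ be a class with at least two elements, and let $a\in B$. Take $R'=B\times B$, $t=(a,a)$, $I_1=\{1\}$ and $I_2=\{2\}$. Then (1) says that $\{a\}\times B=B\times\{a\}$, which is false.

*Conjunction or sum.* In a sum, let $0$ be the identity. Take $t=(0,0,0)$, $I_1=\{3\}$ and $I_2=\{1,2\}$, and let $R'$ consist of the tuples whose last entry is $0$. Then $R_{I_1'}=R'$. But $R'$ has a tuple with non-zero first entry and a tuple with non-zero second entry. So (1) forces $I_2'=\emptyset$, a contradiction.

**(b) ⇒ (c).** Congruences of subalgebras are definable by Fact 1, so (S) holds. If (SD) fails, consider the quotient given by Fact 2. By (S), it is isomorphic to a subalgebra of $\mathbf A$. The operations of a two-element set or semilattice preserve a conjunction, after suitably naming the two elements. The operations of a reduct of a module preserve the graph of its addition. By Fact 1, a conjunction or a sum is definable.

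**(c) ⇒ (a).** In $X$, let $\theta$ be the join of the congruences $\eta_J$ over all supports $J$. This join is the transitive closure of their union, so $\kappa$ is constant on each $\theta$-class. Let $B$ be the class of $x$.

Fix a support $J$. Let $E$ consist of the literals on $J$ common to all members of $B$, and put $Y=\mathrm{cov}(E)\supseteq B$. Suppose that $\theta$ is not total on $Y$. Lemma 1 gives $g\in J$ that is non-constant on $Y$ and constant on $B$. But then $E$ assigns $g$, so $g$ is constant on $Y$. This contradiction shows that $Y=B$.

So for every support $J$, the set $B$ is the coverage of a subset of $x|_J$. Any of these subsets is a genuine weak AXpc. ∎

### A.5 Proof of Theorem 3

**(a) ⇒ (b).** By Theorem 2, no grouping is definable, and (S) and (SD) hold. Suppose that a guarded equality is defined by $P$ and features $q,g,h$. Put $Y=\mathrm{cov}(P)$, and let $K$ be the set of features of $P$. Define
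$$\kappa(y)=0\iff y\in Y,\ y_q=c\text{ and }y_g=1,$$
with $\kappa(y)=1$ otherwise. By (i), both $K\cup\{q,g\}$ and $K\cup\{q,h\}$ are supports. By (ii), we can choose $x,x'\in Y$ projecting to $(c,0,0)$ and $(c,1,1)$. By (iii), some $y^*\in Y$ has $y^*_g=0\ne y^*_h$.

Suppose that $E$ is a genuine AXpc of $\kappa(x)$, and put $B=\mathrm{cov}(E)\cap Y$. Let $E_g$ and $E_h$ express $E$ in the two supports. Neither covers $x'$, so they contain $g{=}0$ and $h{=}0$ respectively. Hence $y^*\notin B$, which forces $E_g$ to contain $q{=}c$ as well. Thus
$$B=\{y\in Y:y_q=c,\ y_g=0\}.$$

Work in $Y$, and let $J$ be the set of features of $E$. The set $B$ is a class of both $\eta_J$ and $\eta_{\{q,g\}}$. It is therefore a class of their join, which is not total since $y^*\notin B$. By Lemma 1, some $k\in J$ satisfies $\eta_k=\eta_q$ or $\eta_k=\eta_g$. So the literal $\ell$ of $E$ on $k$ is equivalent on $Y$ to $q{=}c$ or to $g{=}0$.

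Every instance of class $0$ lies in $Y$, satisfies $q{=}c$ and violates $g{=}0$. In the first case all these instances satisfy $\ell$. Then $E\setminus\{\ell\}$ is a weak AXpc, contradicting minimality. In the second case $\{\ell\}$ is a weak AXpc, so $E=\{\ell\}$. Then $y^*\in B$, again a contradiction.

**(b) ⇒ (c).** A conjunction defines the guarded equality $q\wedge a=q\wedge b$, with $c=1$. A sum is itself a guarded equality, with $c$ the identity. So (S) and (SD) hold by Theorem 2.

Let $Y$ be a subalgebra of a finite power $\mathbf A^F$. Let $\theta$ be a congruence of $Y$, and put $G=\{f:\theta\le\eta_f\}$. We claim that $\theta=\eta_G$.

Otherwise $\theta$ is not total on some $\eta_G$-class $Y_0$. Lemma 1 gives a feature $g$ that is non-constant on $Y_0$, with $\theta\le\eta_g$ on $Y_0$. In particular, $g\notin G$.

Fix $r\in Y_0$. For $H\subseteq G$, let $Y_H$ be the $\eta_H$-class of $r$. Choose a minimal $H\subseteq G$ such that $\theta\le\eta_g$ on $Y_H$. It is non-empty because $g\notin G$. Pick $q\in H$, and put $Z=Y_{H\setminus\{q\}}$, $c=r_q$ and
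$$T=\{(y_q,y_g,z_g):y,z\in Z,\ (y,z)\in\theta\}.$$
This is a subalgebra of $\mathbf A^3$, so it is definable. We check that it is a guarded equality.

- (i) If $y_q=c$, then $z_q=c$ because $q\in G$. So $y,z\in Y_H$, and $y_g=z_g$.
- (ii) The feature $g$ takes two values on $Y_0\subseteq Z$, where $q$ has value $c$. Name them $0$ and $1$, and take $z=y$.
- (iii) The pairs $(y_g,z_g)$ form a reflexive, symmetric and compatible relation on the subalgebra $\{y_g:y\in Z\}$. It is not equality, by minimality of $H$. Its transitive closure is a congruence, hence total by (S). So $0$ is related to some $b\ne0$.

This contradicts (b) and proves the claim.

Every congruence of $Y$ is therefore a meet of maximal congruences of the form $\eta_f$. By Lemma 1, a maximal congruence above such a meet is one of its terms. So the congruence lattice is dually isomorphic to the lattice of sets of maximal congruences, and is distributive. The free algebra on three generators is a subalgebra of $\mathbf A^{D^3}$. Fact 3 now gives a near-unanimity polymorphism.

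**(c) ⇒ (a), and the last statement.** Let $J$ be a minimal support and $J'$ any support. By Fact 3, the congruences of $X$ form a distributive lattice. By (S), $\eta_f\vee\eta_g=\mathbf 1$ whenever $\eta_f\neq\eta_g$. Hence
$$\eta_J\vee\eta_{J'}=\bigwedge_{f\in J,\ g\in J'}(\eta_f\vee\eta_g)=\eta_{J_0},$$
where $J_0=\{f\in J:\eta_f=\eta_g\text{ for some }g\in J'\}$.

The classifier is constant on the classes of this join. So $J_0$ is a support, and $J_0=J$ by minimality. Each literal of $x|_J$ is therefore equivalent to a literal of $x|_{J'}$. It follows that every subset of $x|_J$ is genuine. Finally, $x|_J$ is a weak AXpc, so it contains an AXpc. ∎

### A.6 Proofs of Theorem 4 and Corollary 1

The implication (b) ⇒ (a) is immediate. If (c) fails, Fact 4 shows that $\mathbf A$ preserves the graph of $\wedge$, $\vee$ or $\oplus$. This graph is a conjunction, possibly after exchanging the names $0$ and $1$, or a sum. So (a) fails by Fact 1 and Theorem 2.

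It remains to prove (c) ⇒ (b). On $\{0,1\}$, majority is the dual discriminator, so this case follows from Theorem 1. By symmetry, assume that $X$ is closed under $a\vee(b\wedge c)$. By induction on $k\geq1$, it is closed under $a\vee(b_1\wedge\dots\wedge b_k)$.

Write $E^0$ and $E^1$ for the literals of $E$ with values $0$ and $1$. Among the closed weak AXpc's of $\kappa(x)$, choose $E$ minimising first $|E^0|$ and then $|E|$. No closed weak AXpc is a proper subset of $E$, so $E$ is a CPI-Xp. Let $J$ be a support and put $G=\mathrm{cl}(E|_J)\subseteq E$. We show that $G=E$, which proves that $E$ is genuine.

*Step 1: $G^0=E^0$.* Put $H=G^0\cup x^1$. If $f{=}0$ belongs to $x\setminus G$, then some $y\in\mathrm{cov}(G)$ has $y_f=1$, and $x\vee y\in\mathrm{cov}(H)$. So $H$ is closed.

Let $u\in X$ be the coordinatewise disjunction of the members of $\mathrm{cov}(E)$. Its zeros are exactly those assigned by $E$. For $w\in\mathrm{cov}(H)$, the feasible instance $x\vee(u\wedge w)$ contains $E$. It agrees with $w$ on $J$, because $x\le w\le u$ on $J$. So $\kappa(w)=\kappa(x)$, and $H$ is a closed weak AXpc. The choice of $E$ gives $|G^0|\ge|E^0|$, hence $G^0=E^0$.

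*Step 2: $G=E$.* Let $l$ be the coordinatewise conjunction of the members of $\mathrm{cov}(E)$. Its ones are exactly those assigned by $E$. For $w\in\mathrm{cov}(G)$, the instance $w\vee l$ is feasible, and it contains $E$ by Step 1. It agrees with $w$ on $J$, because $l\le w$ on $J$. So $G$ is a closed weak AXpc contained in $E$, and $G=E$. ∎

For Corollary 1, suppose that (c) holds. Express a genuine CPI-Xp on the unprotected features, and take a minimal CPI-Xp inside the result. This gives existential fairness.

If (c) fails, use the classifier built in A.4 from a conjunction or a sum. The instances in the class of $x$ are exactly those of $\mathrm{cov}(P\cup\{g_3{=}0\})$, so every CPI-Xp has this coverage. As shown there, it is not expressible in the support $K\cup\{g_1,g_2\}$. Protecting all other features gives a counterexample. ∎

### A.7 Proof of Proposition 2

Each row implies the next, since every CPI-Xp is equivalent to an AXpc.

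*Rows 1 and 2.* The language consisting of one positive ternary clause satisfies Theorem 4(c). It is not preserved by majority.

*Rows 2 and 3.* Let $\Gamma$ consist of the relation $X$ of Example 3, on $D=\{0,1,2\}$. That example violates row 2. The median is a near-unanimity polymorphism, since $X$ is a chain in the product order.

Define $p(a,b)=1$ if $\{a,b\}=\{0,2\}$, and $p(a,b)=b$ otherwise. This is an idempotent polymorphism. Consider the three pairs
$$(p(0,2),p(1,2))=(1,2),\quad (p(1,0),p(2,0))=(0,1),\quad (p(0,0),p(0,2))=(0,1).$$
They show that a congruence containing $(0,1)$, $(1,2)$ or $(0,2)$ is total. So $\mathbf A$ is simple. Its proper subalgebras have at most two elements, so (S) holds and Theorem 3 applies.

*Rows 3 and 4.* Let $D=\{c,e,0,1\}$, and let $\Gamma$ consist of the guarded equality
$$T=\{(q,a,b)\in\{c,e\}\times\{0,1\}^2: q=c\Rightarrow a=b\}.$$
Row 3 fails by Theorem 3. We verify condition (b) of Theorem 2.

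A polymorphism may take arbitrary values on argument tuples that meet both $\{c,e\}$ and $\{0,1\}$. So the subalgebras with at least two elements are these two pairs and $D$. Moreover, every map $D\to D$ has the form $a\mapsto p(a,c,0)$ for an idempotent polymorphism $p$. This excludes a grouping on $D$. It also excludes a sum on $D$, since all these maps would then be affine.

Order $c<e$. One polymorphism acts as ternary disjunction on $\{c,e\}$ and as majority on $\{0,1\}$. Another acts as $a_1\vee(a_2\wedge a_3)$ on $\{c,e\}$ and as the first projection on $\{0,1\}$. Neither majority nor $a_1\vee(a_2\wedge a_3)$ preserves the graph of $\wedge$, $\vee$ or $\oplus$, or the complement of the last graph. So neither pair carries a definable conjunction or sum. ∎

### A.8 Proof of Theorem 5

**Lemma 2.** *A closed set $A$ is superfluous iff $S(A,y)$ is dispensable for some $y\in X\setminus\mathrm{cov}(A)$.*

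*Proof.* If $A$ is not expressible in a support $J$, take $y\in\mathrm{cov}(A|_J)\setminus\mathrm{cov}(A)$. Then $S(A,y)$ is disjoint from $J$, so it is dispensable. Conversely, if $J=F\setminus S(A,y)$ is a support, then $y$ contains $A|_J$ but not $A$. ∎

**(a)** Each update removes a literal. Throughout, $A$ is an intersection of feasible instances, so it is closed.

We maintain the invariant that $A$ contains every closed genuine $G\subseteq x$. At an update, $J=F\setminus S(A,y)$ is a support and $A|_J=A\cap y$. Hence
$$G=\mathrm{cl}(G|_J)\subseteq\mathrm{cl}(A\cap y)=A\cap y.$$
The final $A$ is genuine by Lemma 2. If a genuine weak AXpc exists, its closure is contained in $A$, so $A$ is a weak AXpc.

**(b)** With the values of each feature numbered from $1$ to at most $m$, a support test takes $O(mn)$ time by radix sorting the projected instances. There are at most $m$ tests in each of at most $n+1$ rounds.

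**(c)** To certify that no genuine weak AXpc exists, guess at most $n$ updates and a feasible instance of another class covered by the resulting $A$. The dispensability tests are in co-NP. The certificate is sound by the invariant, and it exists by (a). So the problem is in $\Pi_2^P$.

For hardness, take a formula $\exists\alpha\forall\beta\,\varphi(\alpha,\beta)$ with $\alpha\in\{0,1\}^k$. By conjoining a fresh existential variable, we may assume that $\varphi(\alpha_0,\cdot)$ is identically false for some $\alpha_0$.

Use Boolean features $s,p_1,\bar p_1,\dots,p_k,\bar p_k$, together with unconstrained features for $\beta$. If $s=0$, the constraints set every $p_i$ and $\bar p_i$ to $0$. If $s=1$, they impose $\bar p_i=\neg p_i$. Write the two kinds of feasible instances as $(\bot,\beta)$ and $(\alpha,\beta)$, where $\alpha_i$ is the value of $p_i$. Put
$$\kappa(\bot,\beta)=1,\qquad\kappa(\alpha,\beta)=\varphi(\alpha,\beta),\qquad x=(\bot,\vec0).$$

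Let $E=\mathrm{cl}(\{s{=}0\})$, which is a weak AXpc. For $y=(\alpha,\beta)$, the set $S(E,y)$ is
$$S_\alpha=\{s\}\cup\{p_i:\alpha_i=1\}\cup\{\bar p_i:\alpha_i=0\}.$$
Two distinct feasible instances agree outside $S_\alpha$ iff they are $(\bot,\beta')$ and $(\alpha,\beta')$ for some $\beta'$. So $S_\alpha$ is dispensable iff $\forall\beta\,\varphi(\alpha,\beta)$. If the formula is false, $E$ is therefore genuine by Lemma 2.

Suppose that the formula is true, with witness $\alpha$. Update $A=x$ using $(\alpha,\vec0)$, which removes the literals on $S_\alpha$. Then, for each $i$, update using the instance obtained by flipping the $i$th bit of $\alpha$. This removes the one remaining literal on $p_i$ or $\bar p_i$. Its feature is dispensable, since it is determined by $s$ and its partner.

The resulting $A$ covers $(\alpha_0,\vec0)$, which has class $0$. By the invariant, no genuine weak AXpc exists. Thus a genuine weak AXpc exists iff the formula is false. ∎
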